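\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Hol}{Hol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Exact registration of diffusion tensor images\\ by a bounded number of finite strain warps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite strain reorientation of diffusion tensor images is not a group action. We determine the group that it generates on a bounded domain of $\R^3$. Any diffeomorphism together with any rotation field, both of Sobolev class and deformable to the identity with compact support, is produced exactly by sixteen successive warps. Eight warps are not always enough, and in the plane there is no bound. If the accumulated strain must stay below $\kappa$, such a rotation field is produced by $O(\kappa^{-2})$ warps, and this order is sharp. The associated corotational flow model is exactly controllable on the same group, has optimal exact registrations for continuous images in the same orbit, and satisfies a two-sided energy estimate near the identity.
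\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^3$ is a bounded connected Lipschitz domain. A diffusion tensor image is a map from $\Omega$ into $SPD(3)$, the symmetric positive definite $3\times3$ matrices. To register a floating image $T$ to a target $D$, one has to move the voxels and also rotate the tensors. Alexander et al.\ \cite{APBG} proposed two rules for the rotation: preservation of principal direction, and finite strain. The second rule uses the orthogonal polar factor $\cR(F)=F(F^TF)^{-1/2}$ of the Jacobian matrix. The \emph{finite strain warp} of $T$ by a diffeomorphism $h:\Omega\to\Omega$ is
\begin{equation}\label{warp}
T\diamond h=\cR(\nabla h)^T\,(T\circ h)\,\cR(\nabla h).
\end{equation}
This rule is often written with the Jacobian of $h^{-1}$. We take that Jacobian at the point $h(x)$ where the tensor is read, and fix the transposes so that rigid motions act in the usual way.

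Li et al.\ \cite{Li} based a registration algorithm on this rule. Following the work of Dupuis, Grenander and Miller \cite{DGM} on scalar images, Han and Zhou \cite{HZ} studied the functional
\begin{equation}\label{HZ}
\|v\|_{\cF}^2+\|T\diamond h-D\|^2_{L^2(\Omega)},\qquad \|v\|_\cF^2=\int_0^1\|Lv(\cdot,t)\|^2_{L^2(\Omega)}\,dt .
\end{equation}
Here $h$ is generated by the velocity field $v\in\cF=L^2(0,1;H^3_0(\Omega)^3)$, and $L$ is an operator such that $\|L\cdot\|_{L^2}$ is equivalent to the norm of $H^3_0$. They proved the existence of a minimizer for bounded images when the discontinuities of $T$ form a null set. A version of fractional order is treated in \cite{Han}.

These results do not say which images can be brought into agreement. For scalar images the answer is the orbit of $T$ under the diffeomorphism group. The same is true for preservation of principal direction, which is a group action \cite{Cao}. For \eqref{warp} it is false, because $\cR(FF')\ne\cR(F)\cR(F')$ in general; Haller \cite{Hal} analyses this defect for a single material point. A sequence of warps may return every voxel to its place and still change the image. It is therefore not clear what the orbits are, or what distance between images lies behind \eqref{HZ}. This paper answers these two questions.

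At a single point, the first question reduces to Ballantine's theorem that a matrix with positive determinant is a product of five positive definite matrices \cite{Bal}. Abdelgalil and Georgiou interpreted such products as holonomy of optimal transport \cite{AG1}, and factored diffeomorphisms isotopic to the identity into finitely many optimal transport maps \cite{AG2}; see also \cite{AC} for controllability on diffeomorphism groups. These results do not prescribe a rotation field together with the map. To do so, one has to choose pointwise factors that depend continuously on $x$ and are compatible with being Jacobian matrices. To our knowledge, it was not known which rotation fields occur, even with an unlimited number of warps.

We need some notation. Fix an integer $k\ge3$. For a compact set $K$, let $H^l_K$ be the space of functions in $H^l(\R^3)$ supported in $K$.
\begin{itemize}
\item $\cD$ is the set of maps $h$ joined to $\id$ by a path of $C^1$ diffeomorphisms $h_t$ of $\R^3$, with $t\mapsto h_t-\id$ continuous in $H^k_K$ for some compact $K\subset\Omega$.
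\item $\cG=\cG(\Omega)$ is the set of fields $g:\R^3\to SO(3)$ joined to $I$ by a path of such fields $g_t$, with $t\mapsto g_t-I$ continuous in $H^{k-1}_K$ for some compact $K\subset\Omega$.
\end{itemize}
The pairs $(h,g)$ form a group $\cD\ltimes\cG$, which acts on images from the right:
\[
(h',g')(h,g)=\big(h'\circ h,\ (g'\circ h)\,g\big),\qquad T\cdot(h,g)=g^T(T\circ h)\,g .
\]
We call $\hat h=(h,\cR(\nabla h))$ the \emph{lift} of $h\in\cD$. Reading from left to right,
\[
T\diamond h_N\diamond\cdots\diamond h_1=T\cdot(\hat h_N\cdots\hat h_1).
\]
The partial compositions $f_0=\id$, $f_j=h_j\circ\cdots\circ h_1$ form a \emph{chain}, which is \emph{closed} if $f_N=\id$. By the chain rule, $\hat h_N\cdots\hat h_1=(f_N,\Hol)$, where the \emph{holonomy} is
\begin{equation}\label{hol}
\Hol=\cR\big(\nabla f_N(\nabla f_{N-1})^{-1}\big)\cdots\cR\big(\nabla f_1(\nabla f_0)^{-1}\big).
\end{equation}
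Any sequence in $\cD$ starting at $\id$ is a chain. Our main result is the following.

\begin{thm}\label{main}
{\bf(i)} Every $(h,g)\in\cD\ltimes\cG$ is a product $\hat h_{16}\cdots\hat h_1$ with $h_j\in\cD$. Hence an image $D$ is obtained from $T$ by finitely many warps in $\cD$ if and only if
\begin{equation}\label{orbit}
D=g^T(T\circ h)\,g\quad\text{for some }h\in\cD,\ g\in\cG,
\end{equation}
and in that case sixteen warps suffice.

{\bf(ii)} There are smooth images $T,D$ satisfying \eqref{orbit} such that $D\neq T\diamond h_8\diamond\cdots\diamond h_1$ for all $C^1$ diffeomorphisms $h_j$ equal to the identity outside a compact subset of $\Omega$.
\end{thm}

Thus, once $h$ matches the eigenvalues, repeated warping can match the orientations as well, provided they differ by a field in $\cG$. The number of warps does not depend on the domain, on $h$, or on the size and oscillation of $g$, and no derivative is lost. The least number that always suffices lies between $9$ and $16$; we have not determined it. In the plane no number suffices (Remark \ref{plane}).

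The warps in Theorem \ref{main} may be strongly distorted. The next result shows that the same reorientations occur with small strain and arbitrarily small displacement.

\begin{thm}\label{small}
There are constants $c,C,\kappa_0>0$, depending only on $k$, with the following property. Let $g\in\cG$, $0<\kappa\le\kappa_0$ and $\delta>0$. Then $g$ is the holonomy of a closed chain in $\cD$ with $N\le C\kappa^{-2}$ steps and
\[
\|\nabla f_j-I\|_\infty\le\kappa,\qquad\|f_j-\id\|_\infty\le\delta\qquad(0\le j\le N).
\]
Every closed chain with holonomy $g$ that satisfies the first bound has $N\ge c\kappa^{-2}\|g-I\|_\infty$.
\end{thm}

Finally we return to the energy in \eqref{HZ}. Write $X^s$ and $X^a$ for the symmetric and skew parts of a matrix $X$. Since $\cR(I+X)=I+X^a+O(|X|^2)$, applying the finite strain rule at each instant of the flow of $v\in\cF$ leads to the corotational system
\begin{equation}\label{corot}
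\dot\eta_t=v_t\circ\eta_t,\qquad \dot Q_t=\big((\nabla v_t)^a\circ\eta_t\big)Q_t,\qquad\eta_0=\id,\quad Q_0=I .
\end{equation}
Here $Q_t$ is the dynamic rotation of \cite{Hal}. Unlike \eqref{warp}, this model is consistent under concatenation of flows. Put
\[
E(h,g)=\inf\{\|v\|_\cF^2:(\eta_1,Q_1)=(h,g)\},\qquad d(T,D)=\inf\{\|v\|_\cF: D=T\cdot(\eta_1,Q_1)\}.
\]

\begin{thm}\label{flow}
Let $k=3$.

{\bf(i)} $E(h,g)$ is finite and attained for every $(h,g)\in\cD\ltimes\cG$. If $T,D$ are continuous and satisfy \eqref{orbit}, then $d(T,D)$ is finite and attained. Moreover, $d$ is a metric on each orbit of continuous images.

{\bf(ii)} For every compact $K\subset\Omega$ there are $\delta,C>0$ such that, if $(h,g)\in\cD\ltimes\cG$ is the identity outside $K$ and
\[
\Delta:=\|h-\id\|_{H^3}^2+\|g-\cR(\nabla h)\|_{H^2}\le\delta,
\]
then $C^{-1}\Delta\le E(h,g)\le C\Delta$.
\end{thm}

The second term of $\Delta$ is not squared, so (ii) is an infinite-dimensional ball--box estimate.

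The upper bound in Theorem \ref{main} comes from two constructions. Five warps produce every small rotation field exactly, because every skew field is a sum of two commutators of linear strains (Lemmas \ref{comm} and \ref{five}). Eleven warps produce a dense set of rotation fields: the first flattens the image to a thin shell, nine shear the shell, and the last restores it (Lemmas \ref{nine} and \ref{eleven}). The lower bound is an intersection argument in the double cover of $GL_3^+$ (Lemma \ref{four}).

\section{Preliminary results}

We use the following standard facts \cite{IKT,BV}. The space $H^{k-1}(\R^3)$ is an algebra of continuous functions, and smooth functions act smoothly on it by superposition. The diffeomorphisms in $\id+H^k(\R^3)$ form a topological group, and composition with them is jointly continuous on $H^l$ for $0\le l\le k$. A $C^1$ map with positive Jacobian that is the identity outside a compact set is a diffeomorphism. We also use Bogovski\u\i's theorem (see \cite{CM}): if $O$ is a bounded connected Lipschitz domain and $l\ge0$ is an integer, then $\dv$ maps $H_0^{l+1}(O)^3$ onto the functions in $H^l_0(O)$ with zero integral.

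We write $e(v)=(\nabla v)^s$. The rotation about $\xi\in\R^3$ by the angle $|\xi|$ is $\Exp\xi$, and $\xi$ is \emph{horizontal} if $\xi\perp e_3$. Two facts about $\cR$ are proved in the Appendix.

For pairs of vector fields $\varphi=(\varphi_1,\varphi_2)$ and $v=(v_1,v_2)$, define
\[
\Lambda_\varphi v=[e(\varphi_1),e(v_1)]+[e(\varphi_2),e(v_2)].
\]

\begin{lemma}\label{comm}
Let $O\subset\R^3$ be a bounded connected Lipschitz domain. There is $\varphi\in C^\infty(\R^3)^6$ such that $\Lambda_\varphi:H^k_0(O)^6\to H_0^{k-1}(O;\mathfrak{so}(3))$ is onto.
\end{lemma}

\noindent{\bf Proof:} {\bf Step 1: a surjective symbol.} Put $n=(1,1,1)$, $A_1=n\otimes n$, $A_2=\diag(-1,0,1)$ and $\varphi^0=(A_1x,A_2x)$. The operator $\Lambda_0=\Lambda_{\varphi^0}$ has the symbol
\[
\Lambda_0(\zeta)(a_1,a_2)=[A_1,(a_1\otimes\zeta)^s]+[A_2,(a_2\otimes\zeta)^s].
\]
We claim that it is onto for every $\zeta\in\mathbb C^3\setminus\{0\}$. If not, some complex skew matrix $\omega\ne0$ satisfies $[A_1,\omega]\zeta=[A_2,\omega]\zeta=0$. Writing $\omega y=w\times y$, these equations read
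\begin{gather}
\big(n\cdot(w\times\zeta)\big)\,n-(n\cdot\zeta)\,w\times n=0,\label{s1}\\
(w_3\zeta_2-2w_2\zeta_3,\ \ w_3\zeta_1+w_1\zeta_3,\ \ w_1\zeta_2-2w_2\zeta_1)=0.\label{s2}
\end{gather}
As a system for $\zeta$, \eqref{s2} has determinant $-4w_1w_2w_3$. So $w_i=0$ for some $i$, and $w$ is not parallel to $n$. Taking the product of \eqref{s1} with $n$ shows that both of its terms vanish. Hence $n\cdot\zeta=0$ and, after scaling, $w=\zeta+\mu n$. Since $w_i=0$ and $w\ne0$, \eqref{s2} gives $\zeta_i=0$. Thus $\mu=0$ and $w=\zeta$. Now \eqref{s2} says that only one coordinate of $\zeta$ is nonzero, which contradicts $n\cdot\zeta=0$.

{\bf Step 2: a finite-dimensional cokernel.} We use the Nullstellensatz as in \cite{Smi}. The $3\times3$ minors of $\Lambda_0(\zeta)$ have no common complex zero except $0$, so their ideal contains all monomials of some degree $r$. By Cramer's rule, for $|\alpha|=r$ there are real matrices $M_\alpha(\zeta)$ of homogeneous polynomials of degree $r-1$ with $\Lambda_0(\zeta)M_\alpha(\zeta)=\zeta^\alpha I$. The range of $\Lambda_0$ therefore contains
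\[
\sum_{|\alpha|=r}\partial^\alpha H_0^{k-1+r}(O;\mathfrak{so}(3)).
\]
By $r$ applications of Bogovski\u\i's theorem, this space has finite codimension. So the range of $\Lambda_0$ is closed and has finite codimension $m$. A functional annihilating it is a distribution on $O$ whose derivatives of order $r$ vanish, hence a polynomial.

{\bf Step 3: variation of the coefficients.} Let $B\subset O$ be a ball. We claim that the fields
\begin{equation}\label{fields}
\Lambda_\psi v,\qquad \psi,v\in C_c^\infty(B)^6,\quad\Lambda_0v=0,
\end{equation}
span the cokernel of $\Lambda_0$. Otherwise a nonzero skew polynomial field $\omega$ annihilates all of them. Their span is closed under differentiation, because $\partial_i\Lambda_\psi v=\Lambda_{\partial_i\psi}v+\Lambda_\psi\partial_iv$. So we may differentiate $\omega$ and assume that it is a nonzero constant. Since $\psi$ is arbitrary, $\dv[e(v_j),\omega]=0$ for $j=1,2$ and every $v$ in \eqref{fields}.

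Let $\zeta_0$ be a real unit vector with $\omega\zeta_0=0$. By Step 1 and Cramer's rule, there is a $6\times3$ polynomial matrix $\Pi$ such that $\Lambda_0(\zeta)\Pi(\zeta)\equiv0$ and $\Pi(\zeta_0)$ maps onto the three-dimensional space $\ker\Lambda_0(\zeta_0)$. Take $v=\Pi(\partial)u$ with $u\in C_c^\infty(B)^3$ arbitrary. The constant coefficient operators $u\mapsto\dv[e(v_j),\omega]$ vanish, and so do their symbols. Hence every $(a_1,a_2)\in\ker\Lambda_0(\zeta_0)$ satisfies
\[
0=[(a_j\otimes\zeta_0)^s,\omega]\zeta_0=-\tfrac12\,\omega a_j\qquad(j=1,2).
\]
So $a_1$ and $a_2$ are multiples of $\zeta_0$, and the kernel has dimension at most two. This contradiction proves the claim.

{\bf Step 4.} Take disjoint balls $B_1,\dots,B_m\subset O$. By Step 3 we can choose successively $\psi^i,v^i$ as in \eqref{fields}, supported in $B_i$, so that the fields $\Lambda_{\psi^i}v^i$ form a basis of the cokernel. Put $\psi=\sum_i\psi^i$. For $\tau\neq0$ and $c\in\R^m$,
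\[
\Lambda_{\varphi^0+\tau\psi}\Big(v+\tau^{-1}\sum_ic_iv^i\Big)=\Lambda_0v+\sum_ic_i\Lambda_{\psi^i}v^i+\tau\Lambda_\psi v .
\]
As an operator in $(v,c)$, the right side is onto for $\tau=0$, and hence for small $\tau$. Take $\varphi=\varphi^0+\tau\psi$.\qed

\medskip
By a \emph{rule} we mean a smooth map $\rho$ from a neighbourhood of $I$ in $GL_3$ to $SO(3)$ such that
\[
\rho(I+X)=I+X^a+O(|X|^2),\qquad\rho(F^{-1})=\rho(F)^{-1}.
\]
The polar factor $\cR$ is a rule. Let $\Hol_\rho$ be the product \eqref{hol} with $\rho$ in place of $\cR$.

\begin{lemma}\label{five}
Let $\rho$ be a rule and $K\subset\Omega$ be compact. There are $\delta,C>0$ and a compact $K'\subset\Omega$ with the following property. If $g$ is a rotation field with $g-I\in H^{k-1}_K$ and $\|g-I\|_{H^{k-1}}\le\delta$, then $g=\Hol_\rho$ for a closed chain $f_0,\dots,f_5$ in $\cD$ with
\[
f_j-\id\in H^k_{K'},\qquad\|f_j-\id\|_{H^k}\le C\|g-I\|_{H^{k-1}}^{1/2}.
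\]
\end{lemma}

\noindent{\bf Proof:} The map $X\mapsto\log\rho(e^X)$ is odd, so it equals $X^a+O(|X|^3)$. We have
\[
\log(e^Xe^{-Y})=X-Y-\tfrac12[X,Y]+O_3,\qquad [X,Y]^a=[X^a,Y^a]+[X^s,Y^s],
\]
where $O_3$ denotes terms of third order. It follows that
\begin{equation}\label{defect}
\rho(e^X)^{-1}\rho(e^Xe^{-Y})\rho(e^Y)=I+\tfrac12[Y^s,X^s]+O_3 .
\end{equation}
For a closed chain, $\Hol_\rho$ is the product of the matrices \eqref{defect} with $e^X=\nabla f_j$ and $e^Y=\nabla f_{j-1}$. Therefore
\begin{equation}\label{second}
\log\Hol_\rho=\tfrac12\sum_j[e(f_{j-1}-\id),e(f_j-\id)]+O_3 .
\end{equation}

Choose a connected Lipschitz domain $O$ with $K\subset O\Subset\Omega$. Take $\varphi$ from Lemma \ref{comm} and cut it off away from $\bar O$, so that $\varphi\in C_c^\infty(\Omega)^6$. Let $\mathcal B$ be a bounded linear right inverse of $\Lambda_\varphi$. For $v\in H^k_0(O)^6$ and small $s>0$, set $f_0=f_5=\id$ and
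\[
f_1=\id+s\varphi_1,\quad f_2=\id+2sv_1,\quad f_3=\id+s\varphi_2,\quad f_4=\id+2s(v_1+v_2).
\]
By \eqref{second} and Taylor's formula,
\[
\log\Hol_\rho=s^2\Lambda_\varphi v+s^3\mathcal N(s,\nabla\varphi,\nabla v),
\]
where $\mathcal N$ is smooth and skew-valued. If $\nabla v=0$, the four nontrivial factors of $\Hol_\rho$ cancel in pairs, so $\mathcal N=0$. Hence $v\mapsto\mathcal N(s,\nabla\varphi,\nabla v)$ maps $H^k_0(O)^6$ into $H^{k-1}_0(O;\mathfrak{so}(3))$. On each bounded set it is bounded and Lipschitz, uniformly for small $s$.

We may assume $g\ne I$. Put $s^2=\|\log g\|_{H^{k-1}}$ and $v=\mathcal B\omega$. The equation $\Hol_\rho=g$ becomes
\[
\omega=s^{-2}\log g-s\,\mathcal N(s,\nabla\varphi,\nabla\mathcal B\omega).
\]
For small $\delta$, the right side is a contraction of the ball of radius $2$ in $H_0^{k-1}(O;\mathfrak{so}(3))$. Its fixed point gives a chain with $\|f_j-\id\|_{H^k}\le Cs$. These maps are $C^1$-close to $\id$, so they belong to $\cD$.\qed

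\medskip
The next lemma is in the spirit of the homotopies of bounded width in \cite{CS}. The operations on the pair $(\alpha,\beta)$ in its proof are those used to reduce a matrix with parameters, as in \cite{Vas}.

\begin{lemma}\label{nine}
Let $U\subset\R^3$ be bounded, open and connected. Every $\gamma\in\cG(U)$ is a limit in $H^{k-1}$ of products $\Exp\xi_9\cdots\Exp\xi_1$, where the $\xi_j\in C_c^\infty(U)^3$ are horizontal and $|\xi_j|<\pi/2$.
\end{lemma}

\noindent{\bf Proof:} Lifting the path from $I$ to $\gamma$ gives a lift $q:\R^3\to SU(2)=S^3$ of $\gamma$. It equals $1$ outside a compact set $K\subset U$ and has degree zero. Let $(\alpha,\beta)\in\mathbb C^2$ be its first column. Choose a connected open set $U'$ with $K\subset U'\Subset U$. Mollify $(\alpha,\beta)$, add a small generic constant times a cutoff equal to $1$ on $U'$, and normalize. By Sard's theorem, after this arbitrarily small change we may assume that:
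\begin{itemize}
\item $q$ is smooth, has degree zero, and equals $1$ outside a compact subset of $U$;
\item $0$ is a regular value of $\alpha$ and of $\beta$ on $U'$, and the zeros of $\alpha$ form a compact subset of $U'$.
\end{itemize}
We show that the corresponding $\gamma$ is exactly a product of the required form.

{\bf Step 1.} The open set $M=\{x\in U':\beta(x)\ne0\}$ is connected, since only a one-dimensional submanifold has been removed from $U'$. The set $\Gamma=\{\alpha=0\}$ is an oriented link in $M$. The total winding number of $\beta$ along $\Gamma$ is $\pm\deg q=0$. As $M$ is a connected $3$-manifold, $\Gamma$ is homologous in $M$ to a connected embedded closed curve $\Gamma'$.

There is a smooth function $\alpha_1$ that equals $\alpha$ outside a compact subset of $M$ and has zero set $\Gamma'$. Indeed, $\Gamma'$ is the regular zero set of a section of a complex line bundle over $M$, and this section trivializes the bundle outside a compact set. Bundles with such a trivialization are classified by their Chern class in $H^2_c(M;\mathbb Z)\cong H_1(M;\mathbb Z)$. This class is $[\Gamma']=[\Gamma]$, which is also the class of $M\times\mathbb C$ trivialized by $\alpha$. An isomorphism between the two carries the section to $\alpha_1$.

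The winding number of $\beta$ along $\Gamma'$ is zero, and $\Gamma'$ is connected. So there is $\ell\in C_c^\infty(U;\mathbb C)$ with $e^\ell=\beta$ near $\Gamma'$. The functions
\[
w=\frac{\alpha-\alpha_1}{\beta},\qquad t=\frac{\beta-e^\ell}{\alpha_1},
\]
taken to be zero where their numerators vanish identically, are smooth on $\R^3$. They satisfy
\begin{equation}\label{row}
\beta-t(\alpha-w\beta)=e^\ell\ne0 .
\end{equation}
Outside a compact subset of $U$ we have $w=0$ and $t=-1$.

{\bf Step 2.} Identify $S^2$ with $\mathbb{CP}^1$ equivariantly, so that $e_3=[1:0]$. Define
\[
p_0=[0:1]=-e_3,\quad p_1=[w:1],\quad p_2=\text{the antipode of }[1+tw:t],\quad p_3=[\alpha:\beta]=\gamma e_3 .
\]
Consecutive points are never antipodal. This is clear for the first two pairs, and for the last pair it is \eqref{row}. Inserting geodesic midpoints gives smooth maps $m_0=-e_3,m_1,\dots,m_6=\gamma e_3$, with consecutive distances less than $\pi/2$.

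Put $G_6=\gamma$. For $j=6,\dots,1$, let $\theta_j$ be the unique horizontal vector with $|\theta_j|<\pi/2$ such that $G_{j-1}=G_j\Exp(-\theta_j)$ maps $e_3$ to $m_{j-1}$. The $\theta_j$ are smooth, and $G_0e_3=-e_3$. Let $\widetilde{\Exp}$ be the natural lift of $\Exp$ to $SU(2)$. Then
\[
q\,\widetilde{\Exp}(-\theta_6)\cdots\widetilde{\Exp}(-\theta_1)=\widetilde{\Exp}(\pi\nu)
\]
for a unique smooth horizontal unit vector field $\nu$. Hence
\begin{equation}\label{word}
\gamma=\big(\Exp(\pi\nu/3)\big)^3\Exp\theta_1\cdots\Exp\theta_6 .
\end{equation}

Outside a compact set $K_1\subset U$ we have $q=1$, $p_0=p_1=-e_3$ and $p_3=e_3$, while $p_2$ is a fixed point of the equator. There $\theta_1=\theta_2=0$ and $\theta_3=\dots=\theta_6=-\pi\nu/4$. So outside $K_1$ the nine rotation vectors in \eqref{word} are parallel and have sum zero. Multiplying all of them by one cutoff in $C_c^\infty(U;[0,1])$, equal to $1$ on $K_1$, leaves \eqref{word} valid.\qed

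\begin{lemma}\label{eleven}
Let $(h,g)\in\cD\ltimes\cG$. There is a compact $K'\subset\Omega$ such that $g$ is a limit in $I+H^{k-1}_{K'}$ of holonomies of chains $f_0=\id,f_1,\dots,f_{11}=h$ in $\cD$.
\end{lemma}

\noindent{\bf Proof:} Let the paths $h_t,g_t$ be supported in $K$, and choose a connected open set $U$ with $K\subset U\Subset\Omega$.

{\bf Step 1: flattening.} There is $\phi\in C_c^\infty(\Omega)$ with $\partial_3\phi\le1$ everywhere and $\partial_3\phi=1$ on $\bar U$. To construct it, consider a vertical line. Only finitely many components of its intersection with $\Omega$ meet $\bar U$. On each of these take $(x_3-c)\vartheta(x_3)$. Here $c$ lies in the component, and $\vartheta$ is a cutoff supported in it, equal to $1$ near $\bar U$, nondecreasing for $x_3<c$ and nonincreasing for $x_3>c$. By compactness the same function of $x_3$ works on all nearby vertical lines. A partition of unity in $(x_1,x_2)$ gives $\phi$.

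For $0\le\varepsilon\le1$ put $\Phi_\varepsilon=\id-(1-\varepsilon)\phi\,e_3$. Then $\partial_3\Phi_\varepsilon=\sigma_\varepsilon e_3$, where
\[
\sigma_\varepsilon\ge\varepsilon,\qquad \sigma_\varepsilon=\varepsilon\ \text{ on }U,\qquad\sigma_\varepsilon=1\ \text{ off }\supp\phi .
\]
So $\Phi_\varepsilon\in\cD$ for $\varepsilon>0$. The matrix $\nabla\Phi_0$ has rank at least two and nonnegative determinant. By the Appendix, $\cR$ extends smoothly to a neighbourhood of all such matrices. Define
\begin{equation}\label{gamma}
S=\cR(\nabla\Phi_0),\qquad\gamma=S^T\,\cR\big(\nabla\Phi_0(\nabla h)^{-1}\big)\,g .
\end{equation}
Replacing $(h,g)$ by $(h_t,g_t)$ shows that $\gamma\in\cG(U)$. Choose $\xi_1,\dots,\xi_9$ by Lemma \ref{nine}, with $\gamma'=\Exp\xi_9\cdots\Exp\xi_1$ close to $\gamma$.

{\bf Step 2: shearing.} Let $M$ be the matrix with columns $\partial_1\Phi_0,\partial_2\Phi_0,e_3$, and put $m=\partial_1\Phi_0\times\partial_2\Phi_0$. Then $\det M=1$ and $M^Tm=e_3$. On $U$ we have $m=|m|Se_3$, by the Appendix. With $a(\xi)$ as in \eqref{shear}, define $b_j\in C_c^\infty(U)^3$ by
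\[
b_1=0,\qquad b_{j+1}=b_j+|m|^{-1}S\,a(\xi_j)\quad(1\le j\le9).
\]
Since $a(\xi_j)$ is horizontal, $b_j\cdot m=0$. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\supp\phi$, and set $K'=\supp\chi$ and
\[
w_j=\chi\int_{-\infty}^{x_3}b_j(x_1,x_2,y)\,dy,\qquad f_j=\Phi_\varepsilon+\varepsilon w_j\quad(1\le j\le10).
\]
We have $\partial_3w_j=b_j+c_j$, where $c_j$ vanishes on $\supp\phi$. Thus $\sigma_\varepsilon=\varepsilon$ wherever $b_j\ne0$, and $\sigma_\varepsilon=1$ wherever $c_j\ne0$. It follows that $\partial_3f_j=\sigma_\varepsilon(e_3+b_j+\varepsilon c_j)$ everywhere. Therefore
\begin{equation}\label{factor}
\nabla f_j=M_j^\varepsilon\,\diag(1,1,\sigma_\varepsilon),
\end{equation}
where $M_j^\varepsilon$ is smooth in $(\varepsilon,x)$ up to $\varepsilon=0$, and
\[
M_j^0=M+b_j\otimes e_3=(I+b_j\otimes m)M,\qquad\det M_j^0=1 .
\]
So $\det\nabla f_j>0$ for small $\varepsilon>0$. The same holds with $sw_j$ in place of $w_j$, uniformly for $0\le s\le1$. Hence $f_j\in\cD$.

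{\bf Step 3: the limit.} The degenerate factor in \eqref{factor} does not depend on $j$. Hence, for $1\le j\le9$ and $\varepsilon\to0$,
\[
\nabla f_{j+1}(\nabla f_j)^{-1}=M_{j+1}^\varepsilon(M_j^\varepsilon)^{-1}\longrightarrow I+(b_{j+1}-b_j)\otimes m=S\big(I+a(\xi_j)\otimes e_3\big)S^T
\]
in $C^\infty$. By \eqref{shear}, the polar factor of the limit is $S(\Exp\xi_j)S^T$. For the first and last steps, smoothness of the extended $\cR$ gives, in $H^{k-1}$,
\[
\cR(\nabla f_1)\to S,\qquad\cR\big(\nabla h(\nabla f_{10})^{-1}\big)=\cR\big(\nabla f_{10}(\nabla h)^{-1}\big)^T\to\cR\big(\nabla\Phi_0(\nabla h)^{-1}\big)^T .
\]
The holonomy equals $I$ outside $K'$ and converges to $\cR(\nabla\Phi_0(\nabla h)^{-1})^TS\gamma'$. By \eqref{gamma}, this tends to $g$ as $\gamma'\to\gamma$. The set $K'$ does not depend on $\gamma'$.\qed

\medskip
For the lower bound, let $\tilde G$ be the double cover of $GL_3^+$, with kernel $\{\pm1\}$. By polar decomposition it retracts onto $S^3$, so maps $S^3\to\tilde G$ are classified up to homotopy by their degree. Let $\cE$ be the set of real $3\times3$ matrices with no eigenvalue in $(-\infty,0]$. Equivalently, $\det(A+\mu I)>0$ for all $\mu\ge0$. This set is open and star-shaped about $I$. So it has a continuous lift $A\mapsto\tilde A\in\tilde G$ with $\tilde I=1$.

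\begin{lemma}\label{four}
No continuous map $\Gamma:S^3\to\tilde G$ of degree $\pm1$ takes all its values in
\[
\mathcal P=\{\tilde P_1\tilde P_2\tilde P_3\tilde P_4:\ P_j\in SPD(3)\}.
\]
\end{lemma}

\noindent{\bf Proof:} Let
\[
Z=\{\lambda I+a\otimes b:\ \lambda>0,\ \lambda+a\cdot b>0\}\subset\cE,
\]
and let $\tilde Z$ be its lift. We show that $\mathcal P$ misses $-\tilde Z$, whereas $\Gamma$ meets it.

{\bf Step 1.} The matrices $Y=P_1P_2$ and $Y'=(P_3P_4)^{-1}$ have positive eigenvalues. Since $SPD(3)^2$ is connected, $\tilde P_1\tilde P_2\tilde P_3\tilde P_4=\tilde Y(\tilde Y')^{-1}$. Suppose that $Y=AY'$ with $A=\lambda I+a\otimes b\in Z$. Put $A_t=\lambda I+t\,a\otimes b$, which lies in $Z$ for $0\le t\le1$. For $\mu\ge0$, the determinant $\det(A_tY'+\mu I)$ is affine in $t$, because $a\otimes b$ has rank at most one. It is positive at $t=0$ and at $t=1$. So $A_tY'\in\cE$ for all $t\in[0,1]$. The identity $\widetilde{A_tY'}=\tilde A_t\tilde Y'$ holds at $t=0$, and by continuity at $t=1$. Thus $\tilde Y(\tilde Y')^{-1}=\tilde A$, and $\mathcal P\cap(-\tilde Z)=\emptyset$.

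{\bf Step 2.} The set $Z$ is closed in $GL_3^+$, and $\tilde Z$ is closed in $\tilde G$. Write $Z=Z_0\cup Z_1$, where $Z_0$ consists of the scalar matrices and has codimension $8$. The remainder $Z_1$ is a submanifold of dimension $6$, parametrized by $\lambda$ and the rank one matrix $a\otimes b$. The rank one matrices form the manifold $\R_+\times(S^2\times S^2)/\{\pm1\}$. It is orientable, since $(a,b)\mapsto(-a,-b)$ preserves orientation. So $Z_1$ is orientable. Generic maps of $S^3$, and generic homotopies between them, miss $\tilde Z_0$. Their oriented intersection number with $\tilde Z_1$ is therefore a homotopy invariant.

We compute this number for the degree one map $q\mapsto q\tilde P$, where $P=\diag(2,1,\frac12)$. The computation is the twinning calculation of Ball and James \cite{BJ}. Suppose $RP=\lambda I+a\otimes b\in Z$ with $R\in SO(3)$. Then $|Py|=\lambda|y|$ on the plane $b^\perp$. This forces $\lambda=1$, and $b^\perp$ is one of the two planes $y_3=\pm2y_1$. For each of these planes exactly one rotation $R$ satisfies $RPy=y$ on it. The two rotations are different, as $RP\ne I$. In both cases $RP=I+a\otimes b\in Z_1$, with $a\cdot b=0$ because $\det P=1$. So there are exactly two intersection points.

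They are transverse. Suppose $WRP=\dot\lambda I+\dot a\otimes b+a\otimes\dot b$ with $W$ skew. For $y\in b^\perp$ this gives $Wy=\dot\lambda y+(\dot b\cdot y)a$. Taking $y\ne0$ orthogonal to $a$ and $b$ yields $\dot\lambda=0$. Then $W$ restricts to a skew map of the plane $b^\perp$ of rank at most one. Hence $W$ vanishes on this plane, and $W=0$.

Conjugation by $\diag(1,-1,-1)$ fixes $P$ and exchanges the two intersection points. It preserves the orientations of $\tilde G$, $\tilde Z_1$ and $S^3$, because the connected group $SO(3)$ acts on each of them by conjugation. So the two points have the same sign, and the intersection number is $\pm2$.

Consequently every map of degree $\pm1$ meets $\tilde Z$. Since $\tilde G$ is connected, $-\Gamma$ has the same degree as $\Gamma$. So $\Gamma$ meets $-\tilde Z$, and Step 1 finishes the proof.\qed

\section{Proof of Theorem \ref{main}}

\noindent{\bf Proof of (i):} Let $(h,g)\in\cD\ltimes\cG$, and let $K'$ be given by Lemma \ref{eleven}. Let $\delta$ be the constant of Lemma \ref{five} for the set $K'$ and the rule $\cR$. By Lemma \ref{eleven} there is a product $(h,g')$ of eleven lifts such that $g_0=(g')^{-1}g$ lies within $\delta$ of $I$ in $H^{k-1}_{K'}$. By Lemma \ref{five}, $(\id,g_0)$ is a product of five lifts. Hence
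\[
(h,g)=(h,g')(\id,g_0)
\]
is a product of sixteen lifts. Conversely, every product of lifts belongs to $\cD\ltimes\cG$. This proves (i).\qed

\medskip
\noindent{\bf Proof of (ii):} Choose two disjoint closed balls $B,B'$ inside an open ball $B_0\Subset\Omega$. Let $q:\R^3\to S^3$ be smooth and equal to $1$ outside the interiors of $B$ and $B'$, with degree $1$ on $B$ and degree $-1$ on $B'$. By Hopf's theorem, $q$ is smoothly homotopic to $1$ with support in $\bar B_0$. So its projection $g$ to $SO(3)$ belongs to $\cG$. Put
\[
T(x)=\diag(4+\arctan x_1,\ 8+\arctan x_2,\ 12+\arctan x_3),\qquad D=g^TTg .
\]
Suppose $D=T\diamond h_8\diamond\cdots\diamond h_1=T\cdot(f_8,\Hol)$. The eigenvalues of $T(x)$ determine $x$, so $f_8=\id$. Then $\Hol\,g^{-1}$ commutes with $T$, so it is a diagonal rotation. It is continuous and equals $I$ near $\partial\Omega$. Hence $\Hol=g$.

Write $\nabla f_j(\nabla f_{j-1})^{-1}=R_jV_j$ in polar form. Put $G_0=I$, $G_j=R_j\cdots R_1$ and $P_j=G_{j-1}^TV_jG_{j-1}$. The $P_j$ are continuous fields in $SPD(3)$, equal to $I$ outside a compact set. Since $R_jV_j=G_jP_jG_{j-1}^T$, we obtain $I=gP_8\cdots P_1$. Inverting and transposing gives
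\begin{equation}\label{pos}
g=P_1\cdots P_8 .
\end{equation}
The maps $q$ and $\tilde P_1\cdots\tilde P_8$ are continuous lifts of $g$ that agree far away, so they coincide. On $B$ define
\[
\Gamma_+=\tilde P_1\tilde P_2\tilde P_3\tilde P_4,\qquad\Gamma_-=\tilde P_8^{-1}\tilde P_7^{-1}\tilde P_6^{-1}\tilde P_5^{-1}.
\]
Both maps take values in $\mathcal P$, and $\Gamma_+=q\Gamma_-$. In particular they agree on $\partial B$. Glue two copies of $B$ along $\partial B$ to form $S^3$, and let $\Gamma$ be $\Gamma_+$ on the first copy and $\Gamma_-$ on the second.

This map is the pointwise product of two maps. One equals $q$ on the first copy and $1$ on the second, and has degree $\pm1$. The other equals $\Gamma_-$ on both copies, and is null-homotopic because it factors through $B$. So $\Gamma$ has degree $\pm1$, contrary to Lemma \ref{four}.\qed

\begin{rem}\label{plane}
In the plane, let $g$ be the rotation by an angle $\theta\in C_c^\infty$. If $g$ is the holonomy of a compactly supported closed chain with $N$ steps, then $g=P_1\cdots P_N$ as in \eqref{pos}. Apply these factors successively to a fixed nonzero vector. Each turns the current vector by an angle in $(-\pi/2,\pi/2)$ that depends continuously on $x$. The sum of the angles equals $\theta$ modulo $2\pi$ and vanishes far away, so it equals $\theta$. Hence $N>2\|\theta\|_\infty/\pi$, and no uniform bound exists.
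\end{rem}

\section{Proofs of Theorems \ref{small} and \ref{flow}}

\noindent{\bf Proof of Theorem \ref{small}:} For a closed chain with $\|\nabla f_j-I\|_\infty\le\kappa\le\kappa_0$, the holonomy is a product of $N$ rotations of the form \eqref{defect}. Each lies within $C\kappa^2$ of $I$. So $\|g-I\|_\infty\le CN\kappa^2$, which is the lower bound.

For the upper bound, note that closed chains can be concatenated, and that their holonomies then multiply. Choose a connected open set $U\Subset\Omega$ with $g\in\cG(U)$. By Lemma \ref{nine},
\[
g=\Exp\xi_9\cdots\Exp\xi_1\,g_0,
\]
with $g_0$ as close to $I$ in $H^{k-1}_{\bar U}$ as we wish. Lemma \ref{five} realizes $g_0$ in five steps that satisfy the required bounds. It remains to realize $\Exp\xi$, where $\xi\in C_c^\infty(\Omega)^3$ and $|\xi|<\pi/2$. We use a fragmentation into small cubes.

Let $\Omega_0=(-1,1)^3$, and fix $\chi\in C_c^\infty(\Omega_0)$ with $\sum_{z\in\mathbb Z^3}\chi(\cdot-z)=1$. For $r>0$ and each of the eight classes $c\in\mathbb Z^3/2\mathbb Z^3$, put $\chi_c(x)=\sum_{z\in c}\chi(x/r-z)$. Rotations about the same axis commute, so for every integer $n\ge1$,
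\[
\Exp\xi=\prod_c\big(\Exp(\chi_c\xi/n)\big)^n .
\]
The cubes $r(z+\Omega_0)$ with $z\in c$ are disjoint. Take $r$ so small that all cubes meeting $\supp\xi$ lie in $\Omega$, and $r^l\|\nabla^l\xi\|_\infty\le1$ for $1\le l\le k-1$. In the variable $y=x/r-z$, the field $\Exp(\chi_c\xi/n)$ is then within $C/n$ of $I$ in $H^{k-1}(\Omega_0)$, with $C=C(k)$.

Apply Lemma \ref{five} with the fixed domain $\Omega_0$ and $K=\supp\chi$. For $n\ge n_0(k)$ it gives a closed chain of five steps in each cube, within $Cn^{-1/2}$ of $\id$ in $C^1$. Scaling back preserves the gradients and the holonomy, and multiplies the displacements by $r$. Chains in disjoint cubes can be run simultaneously. Choose $n$ of order $\kappa^{-2}$, and then $r$ small in terms of $\delta$. The total number of steps is $9\cdot8\cdot5n+5\le C\kappa^{-2}$.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{flow}:} Following one velocity field by another multiplies the end points of \eqref{corot} in the order of the group law. If the two time intervals are proportional to the norms, the norms add. Reversing time inverts the end point and preserves the norm.

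{\bf Step 1: the upper bound in (ii).} For $F$ near $I$, put $F_t=I+t(F-I)$. Let $\rho(F)$ be the value at $t=1$ of the solution of
\[
\dot Q=(\dot F_tF_t^{-1})^aQ,\qquad Q_0=I .
\]
The path associated with $F^{-1}$ is $F_{1-t}F^{-1}$, so $\rho(F^{-1})=\rho(F)^{-1}$. Also $\rho(I+X)=I+X^a+O(|X|^2)$. Thus $\rho$ is a rule.

Let $f,f'\in\cD$ be close to $\id$ in $H^3$. The segment $f_t=(1-t)f+tf'$ has velocity $v_t=(f'-f)\circ f_t^{-1}$, and $\|v\|_\cF\le C\|f'-f\|_{H^3}$. Along it, the second equation of \eqref{corot} multiplies $Q$ on the left by $\rho(\nabla f'(\nabla f)^{-1})$. So the polygonal path through a chain has end point $(f_N,\Hol_\rho)$.

In particular, $(h,\rho(\nabla h))$ is reached with norm at most $C\|h-\id\|_{H^3}$. Since $\rho$ and $\cR$ agree to first order, $g_0=\rho(\nabla h)^{-1}g$ satisfies $\|g_0-I\|_{H^2}\le C\Delta$. By Lemma \ref{five}, $(\id,g_0)$ is reached with norm at most $C\Delta^{1/2}$. As $(h,g)=(h,\rho(\nabla h))(\id,g_0)$, we get $E(h,g)\le C\Delta$.

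{\bf Step 2: the lower bound in (ii).} By Step 1 it suffices to consider fields $v$ with small norm, extended by zero to $\R^3$. By \cite[Theorem 4.4 and Lemma 3.5]{BV}, their flows are continuous curves in $\id+H^3$, and $\|u\circ\eta_t\|_{H^l}\le C\|u\|_{H^l}$ for $0\le l\le3$. Hence $\|h-\id\|_{H^3}\le C\|v\|_\cF$. Moreover, $A_t=\nabla v_t\circ\eta_t$ satisfies $\int_0^1\|A_t\|_{H^2}\,dt\le C\|v\|_\cF$.

The equations $\partial_t\nabla\eta_t=A_t\nabla\eta_t$ and $\dot Q_t=A_t^aQ_t$ are linear. Their Picard series in the algebra $H^2$ give, with $\bar A=\int_0^1A_t\,dt$,
\[
\nabla h=I+\bar A+O(\|v\|_\cF^2),\qquad g=I+\bar A^a+O(\|v\|^2_\cF).
\]
The first formula implies $\cR(\nabla h)=I+\bar A^a+O(\|v\|_\cF^2)$ in $H^2$. So $\Delta\le C\|v\|_\cF^2$, and (ii) follows.

{\bf Step 3: proof of (i).} Join the identity to $(h,g)$ by a path supported in a compact set $K\subset\Omega$. A fine subdivision of the path writes $(h,g)$ as a finite product of elements to which Step 1 applies. Hence $E(h,g)<\infty$, and $d(T,D)<\infty$ whenever \eqref{orbit} holds.

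Let $v^n$ be a minimizing sequence for either problem. We may assume $v^n\rightharpoonup v$ in $\cF$. For each $x\in\Omega$, the trajectories $\eta^n_t(x)$ converge to $\eta_t(x)$ uniformly in $t$; see \cite{DGM} or \cite[Lemma 2.6]{HZ}. Since $H^3\subset C^{1,1/2}$,
\[
|\nabla v^n_t(\eta^n_t(x))-\nabla v^n_t(\eta_t(x))|\le C\|v^n_t\|_{H^3}|\eta^n_t(x)-\eta_t(x)|^{1/2}.
\]
Also, $u\mapsto\nabla u_t(\eta_t(x))$ is a bounded linear map from $\cF$ to $L^2(0,1)$. Therefore $\nabla v_t^n(\eta^n_t(x))\rightharpoonup\nabla v_t(\eta_t(x))$ in $L^2(0,1)$. The curves $t\mapsto Q^n_t(x)$ are bounded in $H^1(0,1)$, and each uniform limit point solves the second equation of \eqref{corot}. By uniqueness, $Q^n_1(x)\to Q_1(x)$.

Both constraints thus pass to the limit, the one defining $d$ because $T$ is continuous. By weak lower semicontinuity of the norm, $v$ is a minimizer. Symmetry and the triangle inequality for $d$ follow from time reversal and concatenation. If $d(T,D)=0$, the minimizer is $v=0$, and so $D=T$.\qed

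\section*{Appendix: The polar factor of a flattening and of a shear}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Let $F$ have rank at least two and $\det F\ge0$. Then $F=Q_1\Sigma Q_2$, with $Q_i\in SO(3)$ and $\Sigma=\diag(s_1,s_2,s_3)$, where $s_1\ge s_2>0$ and $s_3\ge0$. On $SO(3)$, the function $R\mapsto\operatorname{tr}(R^T\Sigma)$ attains its maximum only at $R=I$. The maximum is nondegenerate, since for skew $W$,
\[
\operatorname{tr}(e^{-W}\Sigma)=\operatorname{tr}\Sigma-\tfrac12\sum_{i<j}(s_i+s_j)W_{ij}^2+O(|W|^3).
\]
By compactness and the implicit function theorem, the maximizer of $\operatorname{tr}(R^TF)$ is unique and smooth in $F$ on a neighbourhood of these matrices. At $F$ it equals $Q_1Q_2$, so it extends $\cR$. The matrix $\cR(F)^TF$ is symmetric and positive semidefinite. If $Fe_3=0$, its kernel is $\R e_3$. In that case $Fe_1\times Fe_2$ is a positive multiple of $\cR(F)e_3$.

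Next, for horizontal $\xi$ with $|\xi|<\pi/2$,
\begin{equation}\label{shear}
\cR\big(I+a(\xi)\otimes e_3\big)=\Exp\xi,\qquad\text{where }\ a(\xi)=\frac{2\tan|\xi|}{|\xi|}\,\xi\times e_3 .
\end{equation}
The function $a$ is smooth, also at $\xi=0$. To prove \eqref{shear}, rotate about $e_3$ so that $\xi=\theta e_2$. In the $(e_1,e_3)$-plane,
\[
\begin{pmatrix}1&2\tan\theta\\0&1\end{pmatrix}=
\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}
\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&(1+\sin^2\theta)/\cos\theta\end{pmatrix},
\]
and the last matrix is symmetric positive definite.

\end{document}
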